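\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}
\title{HetDAPAC: The Optimal Rate at Low and High Load Ratios with Many Non-Binary Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous distributed attribute-based private access control (HetDAPAC), each of $D$ dedicated servers verifies one sensitive $K$-valued attribute of a user, and a central server verifies the other attributes. Meel and Ulukus showed that the retrieval rate can be traded against the load ratio $\ell$ between a dedicated server and the central server, and left the optimal trade-off open. Let $c=D(K-1)+1$. For $K\geq 3$ and $D\geq 15$, we prove that the optimal rate at every $\ell\geq 3/D$ is \emph{exactly} $\frac{D\ell+2-1/c}{(2K-1)(D\ell+1)}$. This requires a new scheme, which beats time-sharing between our schemes for the two ends of the trade-off, and a converse, which covers non-linear schemes. For $D\geq 3$ and $\ell\leq 1/c$, the optimal rate is $\frac{D\ell}{D\ell+1}$. At the remaining load ratios, for $K\geq 7$ and $D\geq 5$, we find the optimal download per message symbol up to $O(D^{-2})$. With no constraint on the load ratio, this download is within $5/D^2$ of $K+1/D$ for all $K\geq 2$ and $D\geq 8$.
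\end{abstract}

\section{Introduction}
In distributed attribute-based private access control (DAPAC), introduced by Jafarpisheh, Mirmohseni and Maddah-Ali \cite{dapac}, a user retrieves the record indexed by its attribute vector. Each server verifies one $K$-valued attribute, must learn nothing about the others, and may use only the records that match the value it has verified. The user must learn nothing about the other records. Reference \cite{dapac} achieves the rate $\frac{1}{2K}$.

Meel and Ulukus \cite{het} keep $D$ such dedicated servers and add a central server for the non-sensitive attributes. Their HetDAPAC scheme has rate $\frac{1}{K+1}$, but the central server sends $KD$ times as much as a dedicated server, i.e., the \emph{load ratio} is $\frac{1}{KD}$. They balance the load by time-sharing with \cite{dapac}, and improve on time-sharing when $D=3$. The extended version \cite{hetlong} achieves the rate $\frac{D+1}{2KD}$ at load ratio $\frac{D-1}{D}$ for every $D\geq 3$. These are the best published schemes that we know of. Reference \cite{hetlong} lists upper bounds on the capacity and the optimal rate--load ratio trade-off as open problems. The analogous trade-off for private information retrieval (PIR) from replicated databases was studied by Banawan and Ulukus \cite{asym}.

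\begin{example}\label{ex1}
Take the system of \cite[Example~3]{het}, with $D=3$ and $K=2$. At load ratio $\frac23$, time-sharing in \cite{het} gives the rate $\frac{7}{24}$, and the improved scheme there gives $\frac13$. The scheme of Section~\ref{middle} retrieves $15$ symbols by downloading $8$ from each dedicated server and $12$ from the central server. Its load ratio is also $\frac23$, and its rate is $\frac{5}{12}$.
\end{example}

Our main contribution is the exact trade-off, for $K\geq3$ and $D\geq15$, at all load ratios outside an interval contained in $(\frac{1}{KD},\frac{3}{D})$. For $K\geq 7$, we also find the optimal normalized download inside this interval up to $O(D^{-2})$.

The schemes use the fact that the desired record is the only one accessible at every server. We build a linear system that is invertible when all the servers take part, yet has enough solutions to hide the user's attributes as soon as one dedicated server is missing. The converse enlarges the attribute alphabet one value at a time. At each step, it tests the scheme on two sets of records, chosen so that the two resulting inequalities telescope.

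\section{System Model}
We use the $(N,D,K)$ HetDAPAC model of \cite{het}, with $D\geq3$ and $K\geq2$ throughout. The $N-D$ non-sensitive attributes are known to all servers, so we fix them and drop them from the notation. Let $[D]=\{1,\ldots,D\}$, $B_k=\{0,\ldots,k-1\}$ and $V=B_K^D$. The messages $W_u$, $u\in V$, are independent, and each consists of $L$ uniform symbols of $\F_q$. We write $W_T=(W_u)_{u\in T}$ and measure entropy in $q$-ary units.

Let $v\in V$ be the user's vector of sensitive attributes. The central server, which we call server $0$, \emph{holds} every $u\in V$. Dedicated server $n\in[D]$ learns $v_n$ and holds those $u$ with $u_n=v_n$. Let $\mathcal{W}^n$ denote the messages held by server $n$. The servers share randomness $\cS$ that is unknown to the user. The user sends queries $Q=(Q_0,\ldots,Q_D)$, where $Q$, $W_V$ and $\cS$ are independent, and receives answers $A=(A_0,\ldots,A_D)$ with
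\begin{align}\label{answers}
H(A_n|Q_n,\mathcal{W}^n,\cS)=0.
\end{align}
The answer function of server $n\in[D]$ may depend on $v_n$. \emph{Attribute privacy} requires that the law of $Q_0$ not depend on $v$, and that the law of $Q_n$, $n\in[D]$, depend only on $v_n$. \emph{Correctness} and \emph{database secrecy} require
\begin{align}
H(W_v|Q,A)=0,\qquad I(W_{V\setminus\{v\}};Q,A)=0.
\end{align}

A pair $(x,y)$ is achievable if some scheme downloads at most $xL/D$ symbols from each dedicated server and at most $yL$ from the central server. The \emph{download region} $\cR$ is the closure of the set of achievable pairs. It is convex, by time-sharing. The optimal rate $R^*(\ell)$ at load ratio $\ell$ is the maximum of $\frac{1}{x+y}$ over $(x,y)\in\cR$ with $x=D\ell y$. The capacity $C$ is the same maximum over all of $\cR$. We put
\begin{align}
c=D(K-1)+1.
\end{align}

\section{Main Results}
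\begin{theorem}\label{thm1}
For $D\geq3$ and $K\geq2$, the pairs
\begin{align}
P_1&=\Big(1,\ \frac{c}{D}\Big),\qquad P_3=(2K-1,\ 0),\\
P_2&=\Big(\frac{2K(D-1)}{2D-1},\ \frac{c}{2D-1}\Big)
\end{align}
are achievable. The load ratios of $P_1$, $P_2$ and $P_3$ are $\ell_1=\frac1c$, $\ell_2=\frac{2K(D-1)}{Dc}$ and $\infty$, respectively.
\end{theorem}

The proof of Theorem~\ref{thm1} is in Section~\ref{ach}.

\begin{theorem}\label{thm2}
Every $(x,y)\in\cR$ satisfies $x\geq1$ and
\begin{align}\label{mainbound}
x+\Big(2-\frac1c\Big)y\geq 2K-1-\delta,
\end{align}
where $\delta=0$ if $K\geq3$ and $D\geq15$. For every $K\geq2$, one may take $\delta=\frac1D$ if $D\geq4$, and $\delta=\frac{1+2\ln K}{3}$ if $D=3$.
\end{theorem}

The proof of Theorem~\ref{thm2} is in Section~\ref{conv}. The pair $P_1$ has $x=1$, and both $P_2$ and $P_3$ meet \eqref{mainbound} with equality for $\delta=0$. Substituting $x=D\ell y$ gives the following.

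\begin{corollary}\label{cor}
For $0<\ell\leq\ell_1$, we have $R^*(\ell)=\frac{D\ell}{D\ell+1}$. For $\ell\geq\ell_2$,
\begin{align}
R^*(\ell)\geq\frac{D\ell+2-1/c}{(2K-1)(D\ell+1)},
\end{align}
with equality if $K\geq3$ and $D\geq15$. For $K\geq3$, $\ell_2<\frac3D$.
\end{corollary}

\begin{remark}
The rate $\frac{1}{K+1}$ of \cite{het} is optimal at its own load ratio $\frac{1}{KD}$. At every larger load ratio, Theorem~\ref{thm1} improves strictly on the schemes of \cite{dapac,het,hetlong} and their time-sharing combinations. These all have $x+2y\geq2K$, and reach $x=1$ only with $y\geq K$, whereas $P_1,P_2,P_3$ have $x+2y\leq2K-1+\frac2D$. The pair $P_2$ lies strictly below the segment from $P_1$ to $P_3$, since the left side of \eqref{mainbound} equals $2K-1+\frac1D$ at $P_1$.
\end{remark}

\begin{theorem}\label{thm3}
(i) For $K\geq2$ and $D\geq8$,
\begin{align}
K+\frac1D-\frac{5}{D^2}\leq\frac1C\leq K+\frac1D.
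\end{align}
(ii) For $K\geq7$ and $D\geq5$, every $(x,y)\in\cR$ satisfies
\begin{align}\label{side}
x+\Big(2-\frac3c\Big)y\geq2K-1-\frac1D-O(D^{-2}),
\end{align}
where the implied constant is absolute.
\end{theorem}

The proof of Theorem~\ref{thm3} is in Section~\ref{window}.

\begin{remark}
The left side of \eqref{side} equals $2K-1-\frac1D$ at $P_1$ and $2K-1-\frac{2}{2D-1}$ at $P_2$. Hence, for $K\geq7$ and $D\geq 5$, time-sharing between $P_1$ and $P_2$ gives $1/R^*(\ell)$ up to $O(D^{-2})$ when $\ell_1<\ell<\ell_2$. We do not obtain the exact value in this interval, nor at $\ell\geq\ell_2$ when $K=2$ or $D<15$.
\end{remark}

\begin{remark}
As in \cite{het}, secrecy is required for a user who follows the protocol. In our schemes, the query also specifies which linear function of $\cS$ masks the answer, as \eqref{answers} permits. The converses allow any amount of common randomness. They use only $H(A_n|Q_n)$ as the download cost, so they also cover variable-length answers.
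\end{remark}

\section{Achievable Scheme}\label{ach}
\subsection{Motivating Example}
\begin{example}
Let $D=3$, $K=2$ and $L=3$, and let the central server be silent. Server $n$ compresses each message that it holds to one symbol, using a non-zero coefficient vector sent by the user. It returns three sums of these symbols: the total and, for each $m\neq n$, the sum over $u_m=1$. From these, the user finds the sum $\Sigma_{nm}$ over $u_m=v_m$. For a fixed $\omega\notin\{0,1\}$, it forms
\begin{align}
\Sigma_{21}-\Sigma_{12},\quad \Sigma_{32}-\Sigma_{23},\quad \Sigma_{13}-\omega\Sigma_{31}.
\end{align}
An undesired message is held by at most two of the three servers. It therefore enters at most one difference, where proportional coefficient vectors cancel it. For $W_v$, the user picks three linearly independent vectors, and the differences determine $W_v$ because $\omega\neq1$. Thus, $9$ symbols are downloaded, compared with $12$ in \cite{dapac}. The masks described below provide secrecy at no further download.
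\end{example}

\subsection{Proof of Theorem 1}
As in \cite{dapac,het}, the user cancels sums of messages that share attribute values. We work over a sufficiently large extension $\F$ of $\F_q$, and count lengths in symbols of $\F$ in this section.

A \emph{design} consists of integers $r_0,\ldots,r_D$ and $L\times r_n$ matrices $M_n$ and $M_{nm}$, for $0\leq n\leq D$ and $m\in[D]\setminus\{n\}$. For $\cI\subseteq[D]$ and $n\in\cI\cup\{0\}$, let
\begin{align}
M_n(\cI)=M_n+\sum_{m\in\cI\setminus\{n\}}M_{nm}.
\end{align}
We describe a design through its linear systems
\begin{align}\label{system}
\sum_{n\in\cI\cup\{0\}}M_n(\cI)z_n=0,\qquad z_n\in\F^{r_n}.
\end{align}
The design is \emph{valid} if, for each $\cI$, there are $r_n\times L$ matrices $J_n(\cI)$ of full row rank such that $\sum_{n\in\cI\cup\{0\}}M_n(\cI)J_n(\cI)$ is invertible for $\cI=[D]$ and is zero otherwise. When $\sum_nr_n=L$, the following two conditions suffice:
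\begin{itemize}
\item[(a)] For $\cI=[D]$, the only solution of \eqref{system} is zero.
\item[(b)] For $\cI\neq[D]$, any one block $z_n$ of a solution can be prescribed arbitrarily.
\end{itemize}
Indeed, let the stacked $J_n(\cI)$ be the identity in case (a), and a matrix whose $L$ columns span the solutions in case (b). We first turn any valid design into a scheme.

\subsubsection{Query Construction}
Let $\cI(u)=\{n\in[D]:u_n=v_n\}$. The user draws independent uniform invertible $L\times L$ matrices $\Lambda_u$, $u\in V$. For every $u$ held by server $n$, it sends that server $H_{n,u}=J_n(\cI(u))\Lambda_u$. At any one server, these matrices are independent and uniform among the $r_n\times L$ matrices of full row rank, whatever $v$ is.

\subsubsection{Answer Generation}
Let $Y_{n,u}=H_{n,u}W_u$. Summing over the $u$ that it holds, server $n$ computes $\sum_uY_{n,u}$. For each $m\in[D]\setminus\{n\}$ and $k\in B_K\setminus\{0\}$, it also computes $M_{nm}\sum_{u:u_m=k}Y_{n,u}$, written in a basis of the column space of $M_{nm}$. This takes
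\begin{align}\label{dn}
d_n=r_n+(K-1)\sum_m\operatorname{rank}M_{nm}
\end{align}
symbols. The vector for $k=0$ follows by subtraction. Hence, an $L\times d_n$ matrix $G_n$ known to the user maps these symbols to $\sum_uM_n(\cI(u))Y_{n,u}$. The column space of $G_n$ is the sum of those of $M_n$ and the $M_{nm}$. By validity, adding over $n$ gives an invertible linear function of $W_v$.

It remains to mask the answers. Let $G=[G_0\ \cdots\ G_D]$ and $d=\sum_nd_n$. Since $D\geq3$, every $\cI$ with at most two elements is a proper subset of $[D]$. Validity for these sets shows that the columns of $M_n$ and $M_n+M_{nm}$, and hence those of $G_n$, lie in the span of the columns of the other blocks of $G$. So $\ker G$ projects onto each block $\F^{d_n}$.

The user takes a $d\times d$ matrix whose columns span $\ker G$, multiplies it on the right by a fresh uniform invertible matrix, and sends the $n$th block of rows to server $n$. This block is again uniform of full row rank, so attribute privacy holds. The server applies it to a uniform $\cS\in\F^d$ and adds the result to its $d_n$ symbols. The joint mask is uniform on $\ker G$. Given $Q$ and $W_V$, the answers are therefore uniform on a coset of $\ker G$ that depends on the messages only through $W_v$. This proves correctness and database secrecy.

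\subsubsection{The Pairs $P_1$ and $P_3$}
Let $\bm e_1,\ldots,\bm e_D$ be the unit vectors of $\F^D$. For $P_1$, take $L=D$, all $r_n=1$, and the equations $z_n-z_0=0$ for $n\in\cI$. Let every $J_n(\cI)$ be $(\bm e_1+\bm e_2)^T$, except that $\bm e_n^T$ is added to $J_n([D])$ for $n\in[D]$. The design is valid, with $d_0=c$ and $d_n=1$ for $n\in[D]$.

For $P_3$, take $L=D$, $r_0=0$ and all other $r_n=1$. Use the equations $z_{n+1}=z_n$ for $1\leq n<D$ and $z_1=\omega z_D$, each being present when both its indices lie in $\cI$. Condition (a) holds because $\omega\neq1$. Condition (b) holds because $\omega\neq0$ and deleting a vertex from a cycle leaves paths. Here, $d_0=0$ and $d_n=2K-1$ for $n\in[D]$.

\subsubsection{The Pair $P_2$}\label{middle}
Let $z_0\in\F^D$. For $n\in[D]$, let $z_n$ consist of scalars $\alpha_{nm},\beta_{nm}$, $m\in[D]\setminus\{n\}$. For vectors $\bm b_1,\ldots,\bm b_D\in\F^D$ to be chosen, put
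\begin{align}
\bm a_{nl}=\bm e_n-\sum_{m\neq n,l}\bm b_m,\quad
\bm a'_{nl}=\bm b_n-\sum_{m\neq n,l}\bm e_m.
\end{align}
The equations are $\alpha_{nm}=\beta_{mn}$ for all distinct $n,m\in\cI$ and, for every $n\in\cI$,
\begin{align}\label{vertex}
z_0={}&\sum_{m\in\cI\setminus\{n\}}(\alpha_{nm}\bm e_m+\beta_{nm}\bm b_m)\nonumber\\
&+\sum_{l\in[D]\setminus\cI}(\alpha_{nl}\bm a_{nl}+\beta_{nl}\bm a'_{nl}).
\end{align}
This is a design with $L=\sum_nr_n=D(2D-1)$. Adding $m$ to $\cI$ changes only two columns of $M_n(\cI)$ for $n\in[D]$, and each $M_{0m}$ has rank $D$. So \eqref{dn} gives $d_0=Dc$ and $d_n=2K(D-1)$, which is the pair $P_2$.

We check (a) and (b). Each requirement below holds whenever a certain determinant or minor, a polynomial in the entries of the $\bm b_m$, is non-zero. Finitely many non-zero polynomials have a common non-root over a large field. It therefore suffices to satisfy each requirement with its own choice of the $\bm b_m$.

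\emph{No index is missing from $\cI$.} Take all $\bm b_m=0$. Equation \eqref{vertex} forces the $n$th entry of $z_0$ to vanish, for every $n$. Then all the unknowns vanish.

\emph{One index $l$ is missing.} For arbitrary scalars $s_m,t_m$, $m\in\cI$, put, for distinct $n,m\in\cI$,
\begin{align}
\alpha_{nm}&=s_m+t_n,&\beta_{nm}&=t_m+s_n,\nonumber\\
\alpha_{nl}&=s_n,&\beta_{nl}&=t_n.
\end{align}
Then $\alpha_{nm}=\beta_{mn}$, and the right side of \eqref{vertex} equals $\sum_{m\in\cI}(s_m\bm e_m+t_m\bm b_m)$ for every $n$. We take this as $z_0$. Each $z_n$, $n\in\cI$, ranges over all values. So does $z_0$, provided that some $\bm b_m$ with $m\neq l$ has a non-zero $l$th entry.

\emph{At least two indices $l_1,l_2$ are missing.} If $z_0$ is prescribed, let $\cJ=\cI$. If $z_i$ is prescribed for some $i\in\cI$, let $\cJ=\cI\setminus\{i\}$; the equations involving $z_i$ then fix $z_0$ and all $\alpha_{ni},\beta_{ni}$. In both cases, it suffices that the equations \eqref{vertex} for $n\in\cJ$ have full row rank in the remaining unknowns. These are $\alpha_{nm}=\beta_{mn}$ and $\alpha_{nl},\beta_{nl}$, for $n,m\in\cJ$ and $l\notin\cI$.

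Take $\bm b_{l_1}=\bm1$, the all-ones vector, and all other $\bm b_m=0$. The equations for different $n$ decouple. The coefficient vectors in the $n$th equation include $\bm e_m$ for $m\in\cJ\setminus\{n\}$, as well as
\begin{align}
\bm a_{nl_1}=\bm e_n,\quad \bm a_{nl_2}=\bm e_n-\bm1,\quad \bm a'_{nl}=\bm e_n+\bm e_l-\bm1\nonumber
\end{align}
for all $l\notin\cI$. Their span contains $\bm1$ and all but at most one unit vector, so it is $\F^D$. This proves Theorem~\ref{thm1}.

\section{Converse}\label{conv}
The bound $x\geq1$ follows as in symmetric PIR \cite{spir}. Secrecy for a user $v'\neq v$ makes $(Q_0,A_0)$ independent of $W_v$. By privacy, the same is true for user $v$. Thus, $I(W_v;A_0|Q)=0$, and
\begin{align}
L=I(W_v;A|Q)\leq H(A_1,\ldots,A_D|Q)\leq xL.
\end{align}

\subsection{A Bound for Every Ordering of the Servers}
For $T\subseteq V$, let
\begin{align}
h_n(T)=\tfrac1LH(A_n|Q_n,\cS,W_{V\setminus T}).
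\end{align}
By privacy, $h_0$ does not depend on $v$, and $h_n$ depends on $v$ only through $v_n$. The function $h_n$ is non-decreasing, vanishes at $\emptyset$, and ignores points that server $n$ does not hold. It is submodular, because it equals $\frac1LH(A_n,W_{V\setminus T}|Q_n,\cS)-|V\setminus T|$.

For a dedicated server $n$, we delete coordinate $n$ and regard its points as elements of $B_K^{D-1}$. A \emph{symmetry} permutes the coordinates and relabels the values in each coordinate. Let $f_0$ be the average of $h_0$ over the symmetries of $B_K^D$. Let $f$ be the sum over $n\in[D]$ of the average of $h_n$ over $v_n$ and over the symmetries of $B_K^{D-1}$. Both functions are non-decreasing, submodular and invariant under symmetries. Write $f(T|U)=f(T\cup U)-f(U)$, and likewise for $f_0$. These increments do not increase when $U$ grows, a fact we use throughout.

The next lemma adapts the conditioning argument of Sun and Jafar \cite{pir}. Orderings of the servers are used in a similar way for graph-based PIR in \cite{graph}.

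\begin{lemma}\label{order}
Let $v\in T\subseteq V$, and order the $D+1$ servers arbitrarily. Let $T_n$ be the set of points of $T$ held by server $n$, and let $N_n\subseteq T_n\setminus\{v\}$ consist of those held by no earlier server. Then,
\begin{align}\label{orderbound}
1\leq\frac1D\sum_{n=1}^Df(T_n|N_n)+f_0(T|N_0).
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $Z=(Q,\cS,W_{V\setminus T})$. By correctness, $L=H(A|Z)-H(A|Z,W_v)$. The first term is at most $L\sum_nh_n(T_n)$. Expand the second by the chain rule in the given order. The answers preceding $A_n$, as well as $Z$ and $W_v$, are functions of $(Q,\cS,W_{V\setminus N_n})$. So the term for $A_n$ is at least $Lh_n(N_n)$. Hence, $1\leq\sum_n(h_n(T_n)-h_n(N_n))$. Now apply a uniformly random symmetry to $v$, $T$ and the ordering, and average.
\end{IEEEproof}

We call $f(T_n|N_n)$ and $f_0(T|N_0)$ the \emph{costs} of the servers. For $1\leq k\leq K$ and $1\leq j<K$, define
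\begin{align}
x_k&=f(B_k^{D-1}),&\Delta_j&=x_{j+1}-x_j,\\
y_k&=f_0(B_k^D),&\theta_j&=y_{j+1}-y_j.
\end{align}
Then $x_K\leq x$ and $y_K\leq y$. Let $\epsilon_k$ be the increment of $f$ at one point of $B_k^{D-1}$ given all its other points, so that $\epsilon_1=x_1$. We bound the excess
\begin{align}
\Phi=x_K+2y_K-(2K-1)
\end{align}
from below. To prove \eqref{mainbound}, it suffices to show $\Phi\geq y_K/c-\delta$. Lemma~\ref{order} with $T=\{v\}$ gives
\begin{align}\label{point}
x_1+y_1\geq1.
\end{align}

\subsection{Proof of Theorem 2 with $\delta>0$}
Let $C_j^t\subseteq B_{j+1}^t$ consist of the words in which no $j-1$ occurs anywhere before a $j$. Put $\sigma_j=f_0(B_{j+1}^D|C_j^D)$.

\begin{lemma}\label{level}
For $1\leq j<K$,
\begin{align}\label{levelbound}
2\leq\Delta_j+2\theta_j-\sigma_j+\frac{\epsilon_j-(D-3)\epsilon_{j+1}}{D}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $v=(j,\ldots,j)$ and $g_j(t)=f(B_{j+1}^t\times B_j^{D-1-t})$. First, take $T=B_{j+1}^D$ and the order $1,\ldots,D,0$. Server $1$ costs $\epsilon_{j+1}$. For $n>1$, we have $N_n=B_j^{n-1}\times B_{j+1}^{D-n}$, and $N_0=B_j^D$. Thus,
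\begin{align}\label{top}
1\leq\frac1D\Big[\sum_{t=0}^{D-1}\big(x_{j+1}-g_j(t)\big)+\epsilon_{j+1}\Big]+\theta_j.
\end{align}

Next, take $T=C_j^D$ and the order $D,\ldots,1,0$. Let $X=B_{j+1}\setminus\{j-1\}$, which has $j$ elements. Server $D$ holds $X^{D-1}$ and costs $\epsilon_j$. For $n<D$ and $t=D-n$,
\begin{align}
T_n=X^{n-1}\times C_j^t,\qquad N_n=X^{n-1}\times B_j^t.
\end{align}
So server $n$ costs at most $g_j(t)-x_j$. For the $D-2$ servers with $t\geq2$, the set $C_j^t$ misses a point of $B_{j+1}^t$, which saves at least $\epsilon_{j+1}$. Again $N_0=B_j^D$, so
\begin{align}\label{bottom}
1\leq{}&\frac1D\Big[\sum_{t=0}^{D-1}\big(g_j(t)-x_j\big)+\epsilon_j-(D-2)\epsilon_{j+1}\Big]\nonumber\\
&+\theta_j-\sigma_j.
\end{align}
Adding \eqref{top} and \eqref{bottom} cancels every $g_j(t)$.
\end{IEEEproof}

The savings $\sigma_j$ limit how fast the central download can grow. Define $p_j=(\theta_j-\sigma_j)/D$ and
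\begin{align}
\mu_j&=f_0(B_j^{D-1}\times B_{j+1}\,|\,B_j^D),\\
\nu_j&=f_0(B_{j+1}^D\,|\,B_{j+1}^{D-1}\times B_j).
\end{align}

\begin{lemma}\label{growth}
We have $\mu_1\leq y_1$ and $p_j\leq\mu_j$. For $j\leq K-2$, we have $\mu_{j+1}\leq\nu_j\leq p_j+\sigma_j$.
\end{lemma}

\begin{IEEEproof}
With $X$ as above, $C_j^D$ is the union of the boxes $E_t=X^t\times B_j^{D-t}$, $0\leq t\leq D$. The $D$ increments
\begin{align}\label{increments}
f_0(E_t|E_0\cup\cdots\cup E_{t-1}),\qquad t\in[D],
\end{align}
have mean $p_j$, and the first is $\mu_j$. They are non-increasing, since a symmetry maps $(E_1,\ldots,E_t)$ to $(E_0,\ldots,E_{t-1})$. So $p_j\leq\mu_j$, and the last increment is at most $p_j$. The boxes $E_0,\ldots,E_{D-1}$ lie in $B_{j+1}^{D-1}\times B_j$, which gives $\nu_j\leq p_j+\sigma_j$. Finally, $\mu_{j+1}$ and $\nu_j$ are the increments of a copy of $B_{j+1}^{D-1}$ given $j+1$ and $j$ parallel copies, respectively, and $\mu_1$ is the increment of a single point.
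\end{IEEEproof}

Let $\Omega=y_1+\sum_j\sigma_j$. By Lemma~\ref{growth}, $\mu_j\leq y_1+\sum_{i<j}\sigma_i$, so $\theta_j\leq D\mu_j+\sigma_j\leq D\Omega$. Therefore,
\begin{align}\label{omega}
y_K=y_1+\sum_j\theta_j\leq c\,\Omega.
\end{align}
Let $\chi_j\geq0$ be the right side of \eqref{levelbound} minus $2$. Summing over $j$ and using $\epsilon_1=x_1$, we obtain
\begin{align}\label{excess}
\Phi+\frac1D\geq{}&\Omega+\sum_j\chi_j+\frac{D-4}{D}\sum_{k=2}^K\epsilon_k\nonumber\\
&+\frac{D-1}{D}(x_1+y_1-1).
\end{align}
For $D\geq4$, every term on the right is non-negative. Then \eqref{omega} gives \eqref{mainbound} with $\delta=\frac1D$.

For $D=3$, let $w_k=x_k+2y_k-y_1-\sum_{j<k}\sigma_j$. Then $w_1\geq1$. Also $w_k\geq x_k\geq k^2\epsilon_k$, using $\sigma_j\leq\theta_j$. So \eqref{levelbound} gives $w_{k+1}\geq2+(1-\frac{1}{3k^2})w_k$. By induction,
\begin{align}
w_K\geq2K-1-\sum_{k=1}^{K-1}\frac{2k-1}{3k^2}.
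\end{align}
The sum is at most $\frac{1+2\ln K}{3}$, and $w_K=x_K+2y_K-\Omega$. Together with \eqref{omega}, this proves the claim for $D=3$.

\subsection{Proof of Theorem 2 with $\delta=0$}\label{exact}
The loss $\frac1D$ comes from $\epsilon_1$: in \eqref{bottom} with $j=1$, the first server holds only the point $v$. We replace the path $C_1^D$ by two sets in which the first server holds a \emph{square}, i.e., a two-dimensional face of the binary cube. Let $v=(1,\ldots,1)$ and
\begin{align}
T'&=\big(C_1^{D-3}\times\{0\}^3\big)\cup\big(\{1\}^{D-3}\times B_2^3\big),\\
T''&=C_1^{D-2}\times B_2^2=F_0\cup\cdots\cup F_{D-2},
\end{align}
where $F_i=\{1\}^i\times\{0\}^{D-2-i}\times B_2^2$. Note that $T'\subseteq T''$.

Write $g=g_1$, so that $g(0)=x_1$ and $g(D-1)=x_2$. Let $a$ and $\eta$ be the increments of $f$ at the third and fourth vertices when going around a square. Then,
\begin{align}\label{square}
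g(2)=g(1)+a+\eta,\quad a\leq g(1)-g(0),\quad \epsilon_2\leq\eta.
\end{align}
For the rest of this subsection, let $K\geq3$ and $D\geq15$.

\subsubsection{Dedicated Servers}
Put $\Gamma=\sum_{t=0}^{D-1}(g(t)-g(0))$. For $T'$, use the order $D,\ldots,1,0$. The first three servers each hold a square, and cost $\eta$, $g(2)-g(1)$ and $g(2)-g(0)$. A server $n\leq D-3$ costs at most $g(D-n)-g(0)$. For $n=1$, this overestimates the cost by $h=x_2-f(T'_1)$. By \eqref{square}, the dedicated costs total at most
\begin{align}\label{cost1}
\Gamma+2\eta-h.
\end{align}

For $T''$, use the order $D-2,\ldots,1,D,D-1,0$. The first server costs $\eta$. A server $n<D-2$ has $N_n=F_n$ and costs at most $g(D-n)-g(2)$. For the $D-4$ servers with $D-n\geq4$, a missing point of the $(D-n)$-dimensional cube saves at least $\epsilon_2$. Servers $D$ and $D-1$ cost at most $x_2-g(1)$ and $x_2-g(0)$. The total is at most
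\begin{align}\label{cost2}
\Gamma+\eta+2(x_2-g(1))&-(D-2)(g(2)-g(0))\nonumber\\
&-(D-4)\epsilon_2.
\end{align}

The set $T'_1$ consists of the $D$-point path $C_1^{D-1}$ and four more points, whose last three coordinates are $010$, $101$, $011$ and $001$. Added in this order, each of the four completes a square. Hence,
\begin{align}
x_2-h=f(T'_1)\leq g(1)+(D-2)a+4\eta.
\end{align}
Since $g(2)-g(0)\geq2a+\eta$, the quantity \eqref{cost2} is at most
\begin{align}\label{cost3}
\Gamma+(11-D)\eta+2h-(D-4)\epsilon_2.
\end{align}
Give $T'$ weight $\frac23$ and $T''$ weight $\frac13$. In the weighted sum of \eqref{cost1} and \eqref{cost3}, $h$ cancels, and we get
\begin{align}\label{mixed}
\Gamma+\frac{15-D}{3}\eta-\frac{D-4}{3}\epsilon_2\leq\Gamma-2\epsilon_2.
\end{align}

\subsubsection{Central Server}
Let $\sigma'=f_0(B_2^D|T')$, $\sigma''=f_0(B_2^D|T'')$ and $\bar\sigma=\frac23\sigma'+\frac13\sigma''$. The weighted central cost is $\theta_1-\bar\sigma$. We claim that
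\begin{align}\label{nu}
\nu_1\leq y_1+\bar\sigma.
\end{align}
Let $\rho=f_0(F_0|F_1\cup\cdots\cup F_{D-2})$. The conditioning set lies in the half-cube $u_1=1$, so $\nu_1\leq\rho+\sigma''$.

Now start from $F_{D-3}\cup F_{D-2}$. We obtain $T''$ by adding the $D-3$ squares $F_{D-4},\ldots,F_0$. Each has increment at least $\rho$, by symmetry and submodularity. We obtain $T'$ by adding $D-3$ points, each with increment at most $y_1$. So $\sigma'-\sigma''\geq(D-3)(\rho-y_1)$. As $\sigma'\geq\sigma''$, it follows that $\rho\leq y_1+\frac23(\sigma'-\sigma'')$, which proves \eqref{nu}.

We also strengthen \eqref{top} for $j=1$ by adding $\{0,2\}^D$ to $T$. Only the central server holds these points. Its cost becomes $f_0(B_2^D|\{0,2\}^D)=\theta_1-\tau$ for some $\tau\geq0$. Exchanging the values $1$ and $2$ shows that
\begin{align}\label{tau}
\theta_1-\tau\leq\theta_2.
\end{align}

\subsubsection{Combining the Bounds}
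The dedicated costs in \eqref{top} for $j=1$ total $D\Delta_1-\Gamma+\epsilon_2$. With \eqref{mixed}, we get
\begin{align}
2\leq\Delta_1+2\theta_1-\bar\sigma-\tau-\frac{\epsilon_2}{D}.
\end{align}
Add \eqref{point}, and \eqref{levelbound} for all $j\geq2$. No $\epsilon_k$ is left with a positive coefficient, so
\begin{align}
\Phi\geq\Omega':=y_1+\bar\sigma+\tau+\sum_{j\geq2}\sigma_j.
\end{align}
By \eqref{nu} and Lemma~\ref{growth}, $\theta_j\leq D(\Omega'-\tau)$ for $j\geq2$. By \eqref{tau}, also $\theta_1\leq D\Omega'$. Thus, $y_K\leq c\,\Omega'\leq c\,\Phi$. This completes the proof of Theorem~\ref{thm2}.

\section{Converse for Intermediate Load Ratios}\label{window}
Let $D\geq5$. We keep $T''$, $F_i$, $g$ and $\eta$ from the start of Section~\ref{exact}. Put $\gamma=f_0(F_0)$ and $\sigma_*=\sum_{j\geq2}\sigma_j$. A square contains three consecutive points of the path $C_1^D$. Since the increments \eqref{increments} are non-increasing, Lemma~\ref{growth} gives
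\begin{align}\label{gamma}
\gamma\geq y_1+2p_1\geq3p_1.
\end{align}

\subsection{Conditioning the Central Server on a Square}
Apply Lemma~\ref{order} to $B_2^D$ with an order beginning $1,\ldots,D-2$, and to $T''$ with an order beginning $D-2,\ldots,1$. By the computations above, these $D-2$ servers cost at most
\begin{align}
(D-2)(x_2-g(2))+\eta+\epsilon_2
\end{align}
over the two applications. We give two ways to make the other three servers contribute at most $y_2-\gamma+\pi$ to the right side of \eqref{orderbound} in each application.

The first is to place the central server next. Then $N_0=F_0$, and servers $D-1$ and $D$ cost at most $x_2$ each. So we may take
\begin{align}\label{pi1}
\pi=\frac{2x_2}{D}.
\end{align}

The second works for any $2\leq j<K$. Rename the value $1$ as $j$ in $v$, $T$ and $F_0$, and add to $T$ the set
\begin{align}
U=B_j^{D-2}\times\big(B_{j+1}^2\setminus\{(j,j)\}\big).
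\end{align}
Servers $1,\ldots,D-2$ hold no point of $U$. End the order with $D-1,D,0$. For servers $D-1$ and $D$, we have $B_j^{D-1}\subseteq N_n\subseteq T_n\subseteq B_{j+1}^{D-1}$, so each costs at most $\Delta_j$.

The central server has $N_0=B_j^D$. To this set, add first $U$, then the one remaining point of $F_0$, and then the rest of $T$. The increments are at most $2\mu_j$, $\zeta$ and $y_2-\gamma$. Here, $\zeta$ is the increment of $f_0$ at $(1,1,0,\ldots,0)$ given all $u\in B_2^D$ with $(u_1,u_2)\neq(1,1)$. Adding the binary points of weight two one at a time shows that $\binom D2\zeta\leq y_2$. So we may also take
\begin{align}\label{pi2}
\pi=\frac{2\Delta_j}{D}+2\mu_j+\frac{2y_2}{D(D-1)}.
\end{align}

For either choice, add the two applications to \eqref{levelbound} for all $j\geq2$, and use $\epsilon_2\leq\eta$. This gives
\begin{align}\label{B}
\Phi\geq{}&\Big(1-\frac2D\Big)g(2)-1+2\gamma\nonumber\\
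&+\frac{2x_2-3\eta}{D}-2\pi+\sigma_*.
\end{align}
Next, apply Lemma~\ref{order} to the square $F_{D-2}$, with $v=(1,\ldots,1)$ and the order $D,D-1,1,\ldots,D-2,0$. The first three servers cost $g(1)-x_1$, $g(1)-x_1$ and $g(2)-x_1$, and the other dedicated servers cost $g(2)$. So
\begin{align}
1\leq\Big(1-\frac2D\Big)g(2)+\frac{2g(1)-3x_1}{D}+\gamma.
\end{align}
Substituting this in \eqref{B} and using $x_1\leq g(1)\leq g(2)-\eta$,
\begin{align}\label{Cb}
\Phi\geq\gamma+\frac{2x_2+x_1-3(g(2)-x_1)}{D}-2\pi+\sigma_*.
\end{align}

\subsection{Proof of Theorem 3(i)}
The upper bound on $1/C$ is attained by $P_1$. For the lower bound, let $D\geq8$ and $\xi=x-1\geq0$. Then $x_2\leq1+\xi$, and $\Delta_1\leq\xi+y_1$ by \eqref{point}. Using \eqref{pi1} in \eqref{Cb}, and then \eqref{gamma},
\begin{align}
\Phi\geq\gamma-\frac{x_2+4\Delta_1}{D}\geq\Big(1-\frac4D\Big)y_1+2p_1-\frac{1+5\xi}{D}.\nonumber
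\end{align}
From \eqref{bottom} with $j=1$, we have $1\leq\Delta_1+x_1/D+Dp_1$. Hence,
\begin{align}
y_1+Dp_1\geq1-\frac1D-\frac{D+1}{D}\,\xi.
\end{align}
Let $\lambda=\frac{3-4/D}{D+1}$. Since $\lambda\leq1-\frac4D$ and $y_1\geq p_1$, we have $(1-\frac4D)y_1+2p_1\geq\lambda(y_1+Dp_1)$. Also, $\lambda(1-\frac1D)\geq\frac3D-\frac{10}{D^2}$. It follows that
\begin{align}
\Phi\geq\frac2D-\frac{10}{D^2}-\frac{8\xi}{D}.
\end{align}
Finally, $2(x+y)=x+(x+2y)\geq2K+\xi+\Phi$, which is at least $2K+\frac2D-\frac{10}{D^2}$ because $D\geq8$.

\subsection{Proof of Theorem 3(ii)}
All implied constants below are absolute. We must show that $\Phi\geq3y_K/c-\frac1D-O(D^{-2})$, so we may assume $\Phi<3y_K/c$. Since $2-\frac3c\geq1$, this forces $y_K<2K-1$, and thus $\Phi=O(1/D)$.

Every term on the right of \eqref{excess} is then $O(1/D)$. In particular, $y_1$, $|x_1-1|$, all $\sigma_j$ and $\chi_j$, and all $\epsilon_k$ with $k\geq2$ are $O(1/D)$. By the definition of $\chi_j$,
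\begin{align}\label{near}
\Delta_j=2-2\theta_j+O(1/D).
\end{align}
So $x_2=3-2\theta_1+O(1/D)$, and $x_2$, $y_2$, $\eta$ and all $\theta_j$ are $O(1)$. Using \eqref{pi1} in \eqref{B} now gives $g(2)-x_1=O(1/D)$.

The $\theta_j$ are almost non-decreasing. Indeed, for $i<j$, add $(B_{j+1}\setminus\{i\})^D$ to the set $T$ used in \eqref{top} at level $i$. The dedicated costs do not change, and the central cost is at most $\theta_j$, by symmetry. Hence,
\begin{align}\label{monotone}
\theta_i\leq\theta_j+\chi_i=\theta_j+O(1/D).
\end{align}
By \eqref{gamma}, Lemma~\ref{growth} and \eqref{monotone}, for $j\geq 2$,
\begin{align}
D\gamma&\geq3\theta_1-O(1/D),\\
D\mu_j&\leq\theta_j+D\sigma_{j-1}+O(1/D).
\end{align}
Insert these estimates, \eqref{near} and \eqref{pi2} in \eqref{Cb}. We obtain
\begin{align}\label{last}
D\Phi&\geq4\theta_j-\theta_1-1+D(\sigma_*-4\sigma_{j-1})-O(1/D)\nonumber\\
&\geq3\theta_j-1+D(\sigma_*-4\sigma_{j-1})-O(1/D).
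\end{align}

Average \eqref{last} over $j=K-4,\ldots,K-1$, and let $\bar\theta$ be the mean of these four $\theta_j$. Since $K\geq7$, the four $\sigma_{j-1}$ are distinct terms of $\sigma_*$. Therefore, $D\Phi\geq3\bar\theta-1-O(1/D)$. By \eqref{monotone}, $y_K\leq(K-1)(\bar\theta+O(1/D))$. As $c\geq D(K-1)$,
\begin{align}
\frac{3y_K}{c}\leq\frac{3\bar\theta}{D}+O(D^{-2})\leq\Phi+\frac1D+O(D^{-2}),
\end{align}
which completes the proof.

\end{document}
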